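# How Many Nuisance Regressions Does the R-learner Need with Continuous Treatments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary treatment, the R-learner adjusts for confounding through two regressions on the covariates. Its sieve extension to continuous treatments uses one regression for each basis function of the treatment. We study how many are needed. We assume a bounded outcome, $d\ge1$ covariates, densities bounded above and below, and a centred effect of Hölder smoothness $p\ge(d+1)/2$. A learner sees the whole sample and adaptively submits $J$ functions of treatment and outcome to a black box, which regresses each on the covariates with relative error at most $r$. Here $\delta_n\le r\le n^{-1/4}$, where $\delta_n=n^{-p/(2p+d+1)}$ is the oracle rate in $\mathcal L^2$. Attaining this rate for every such black box takes of order $\min\{n^{1/(2p+d+1)},\,r^2/\delta_n^2\}$ regressions, up to a factor $\log^3n$ in the second term. The order is exactly $n^{1/(2p+d+1)}$ when $r=n^{-1/4}$ and $p>(d+3)/2$. With $n^{o(1)}$ regressions the minimax error is $rn^{-o(1)}$, so the R-learner's second-order robustness is lost. Our upper bound uses a random sketch of the treatment basis, which can need polynomially fewer regressions than any fixed choice.

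## 1 Introduction

Many questions in medicine, education and policy concern how the effect of a dose varies across individuals. With covariates $X$, a continuous treatment $T$ and potential outcomes $Y^{(t)}$, this variation is described by the conditional average treatment effect
$$\tau(x,t)=E\big(Y^{(t)}-Y^{(0)}\mid X=x\big).\tag{1}$$
For a binary treatment, the R-learner of Nie and Wager (2021), built on the decomposition of Robinson (1988), estimates this effect after regressing $Y$ and $T$ on $X$. The errors of these two regressions enter only at second order, so off-the-shelf methods with error $o(n^{-1/4})$ can be used.

Extensions to richer treatments need more regressions. Kaddour et al. (2021) regress a vector of treatment features on $X$ and prove a quasi-oracle bound under a fixed finite basis. Zhang, Kong and Yang (2022) treat the nonparametric continuous case. They assume that the centred effect $\tilde\tau(x,t)=\tau(x,t)-E\{\tau(X,T)\mid X=x\}$ has Hölder smoothness $p>d+1$, and obtain the pointwise rate $n^{-1/2+(d+1)/(4p)}$ from $o(n^{-1/4})$ nuisance errors. To avoid conditional density estimation, they propose regressing each treatment spline on $X$. At their tuning this takes of order $n^{1/(2p)}$ regressions. A few regressions would be natural if treatment assignment had a known low-dimensional form (Imai and van Dyk, 2004), but no such form is assumed.

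Existing lower bounds do not say whether this growth is necessary. Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) study binary treatments with smooth nuisance functions. Bonvini and Kennedy (2022) and Kim and Wang (2026) study average effects of continuous treatments. Structure-agnostic lower bounds assume only that nuisance estimates, or classes of them, have a stated accuracy (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Kramer et al., 2026; Gu, 2026). We adopt the same viewpoint, but the learner chooses which nuisance functions to estimate and is charged for each. We know of no earlier lower bound on this count.

In this article, we first show that a few regressions cannot give second-order robustness for the whole effect surface. Suppose each function of $(T,Y)$ can be regressed on $X$ with relative error $r$, and let
$$k_n=n^{1/(2p+d+1)},\qquad \delta_n=k_n^{-p},\qquad \delta_n\le r\le n^{-1/4}.\tag{2}$$
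Under the assumptions of §1.1, every learner making $n^{o(1)}$ such regressions has worst-case $\mathcal L^2$ error at least $rn^{-o(1)}$. The outcome regression alone already gives error $O(r)$.

We then show that the oracle rate $\delta_n$ requires of order
$$\min\{k_n,\ r^2/(\delta_n^2\log^3n)\}$$
regressions, and that $\min(k_n,r^2/\delta_n^2)$ suffice. At $r=n^{-1/4}$ these orders agree throughout the smoothness range of Zhang et al. (2022). Both lower bounds allow randomization and arbitrary reuse of the sample.

Several ingredients come from earlier work. Hiding confounding on very small cubes follows Robins et al. (2009) and Balakrishnan et al. (2023). Gaussian priors are a standard tool against adaptive linear measurements (Heinrich, 1992; Braverman et al., 2020). The difficulty here is that the learner also sees a sample whose likelihood involves the unmeasured directions, and can use it to choose the measurements. The upper bound uses the randomized range finder of Halko et al. (2011).

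### 1.1 Setup and notation

We observe $n$ independent copies of $(X,T,Y)$, with $X\in[0,1]^d$, $d\ge1$, and $T\in[0,1]$. Let $f$ be the density of $X$ and $\varpi(t\mid x)$ the conditional density of $T$. Write
$$m(x)=E(Y\mid X=x),\qquad \mu(x,t)=E(Y\mid X=x,T=t).$$

**Assumption 1 (Causal identification).** $Y=Y^{(T)}$, and the potential outcomes are independent of $T$ given $X$.

**Assumption 2 (Positivity and boundedness).** $|Y|\le1$, and $f$ and $\varpi$ take values in $[\epsilon,1/\epsilon]$ for a fixed $\epsilon\in(0,1/2]$.

**Assumption 3 (Smoothness).** $\tilde\tau=\mu-m$ belongs to $\Lambda(p,L)$ for fixed $p\ge(d+1)/2$ and $L>0$.

Put $\bar p=\lceil p\rceil$. A function is in $\Lambda(p,L)$ if its derivatives of order below $\bar p$ are bounded by $L$, and those of order $\bar p-1$ are Hölder with exponent $p-\bar p+1$ and constant $L$. Assumption 1 gives $\tau(x,t)=\tilde\tau(x,t)-\tilde\tau(x,0)$. Let $\mathcal P$ be the set of laws satisfying Assumptions 2 and 3. No smoothness is required of $m$, $f$ or $\varpi$.

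We write $\|\cdot\|_2$ for the Lebesgue $\mathcal L^2$ norm and $\|\cdot\|_P$ for the $\mathcal L^2(P)$ norm. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(d,p,L,\epsilon)$. Theorems 1–4 hold once $n$ exceeds a number depending only on these quantities.

## 2 Continuous-treatment learners with few regressions

### 2.1 The regression black box

The generalized R-loss of Zhang et al. (2022) is
$$E\big[Y-m(X)-h(X,T)+E\{h(X,T)\mid X\}\big]^2 .$$
On a tensor-product sieve with treatment basis $\psi_1,\psi_2,\dots$, it involves the regressions of $Y,\psi_1(T),\psi_2(T),\dots$ on $X$. We allow any other choice of responses and any way of using the fits.

**Definition 1.** A *response* is a bounded measurable function $\phi(t,y)$. A *black box* $\mathsf B$ assigns a function $\mathsf B\phi$ on $[0,1]^d$ to every response. It is *$r$-accurate* for $P$ if
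$$\big\|\mathsf B\phi-E\{\phi(T,Y)\mid X=\cdot\,\}\big\|_P\le r\|\phi\|_P\quad\text{for every }\phi.\tag{3}$$

The black box represents a regression method trained on separate data, about which only (3) is known. It does not depend on the $n$ observations.

**Definition 2.** A *$J$-regression learner* submits responses $\phi_1,\dots,\phi_J$ in turn and receives the entire functions $\mathsf B\phi_j$. Each response may depend on the whole sample, an independent random seed and all earlier answers. The learner then outputs $\hat\tau$. Its computation is unrestricted.

The minimax risk is
$$\mathcal R(J)=\inf_{\text{learners}}\ \sup_{(P,\mathsf B)}E\|\hat\tau-\tau\|_2,$$
where $P\in\mathcal P$ and $\mathsf B$ is $r$-accurate for $P$. We write $\mathcal R_{\rm fix}(J)$ when the responses must be nonrandom and chosen in advance.

We assume (2) throughout. The upper limit on $r$ is the usual R-learner requirement. The lower limit says that the black box is no more accurate than the oracle rate, which is the rate for a $p$-smooth regression on $(X,T)$ (Stone, 1982).

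The black boxes in our lower bounds are much better than (3) requires. They integrate the response against a fitted conditional density of $(T,Y)$ whose relative error is at most $r$ at every point. Hence the bounds also apply to the number of integrals taken against an accurate generalized propensity score. They do not restrict a method that is given the whole fitted density.

### 2.2 Fixed responses

For responses chosen in advance, the risk can be found for every $J$.

**Theorem 1.** *Suppose Assumptions 1–3 and (2) hold. For every $J\ge1$,*
$$\mathcal R_{\rm fix}(J)\asymp\delta_n+\min(r,J^{-p}).$$

Fixed treatment regressions therefore do not improve the order of the risk until there are about $r^{-1/p}$ of them. The lower bound places the confounding in a smooth direction of the treatment that all $J$ responses miss. This argument fails for a general learner, which can draw its responses at random or learn them from the data.

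### 2.3 First-order bias with few adaptive regressions

Learners can also extract more from each regression than a dimension count suggests. For responses $\phi_j(T)$ with regressions $\gamma_j(X)$,
$$E\big[\gamma_i(X)\{\phi_j(T)-\gamma_j(X)\}\{Y-\tau(X,T)\}\big]=0\qquad(i,j\le J).\tag{4}$$
Thus $J$ regressions give $J^2$ moment conditions that are free of the baseline outcome. Our first bound for general learners accounts for these and all other uses of the fits.

**Theorem 2.** *Suppose Assumptions 1–3 and (2) hold. For every $J\ge1$,*
$$\mathcal R(J)\gtrsim\frac{\min(r,J^{-2p})}{(J^2\log n)^6}.$$

In the proof, the propensity score is linear in a Gaussian vector attached to $x$, and the outcome mean is quadratic in that vector. Whatever $J$ directions the learner measures, the effect and the outcome mean can be moved together with almost no change in the likelihood. We have not optimized the power in the denominator.

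### 2.4 Regressions needed for the oracle rate

Theorem 2 is designed for small $J$. The next result locates the point at which the oracle rate becomes possible.

**Theorem 3.** *Suppose Assumptions 1–3 and (2) hold. For every $J\ge1$,*
$$\mathcal R(J)\gtrsim\delta_n\max(1,\Theta)^p,\qquad 
\Theta=\min\left\{\frac{k_n}{J},\ \Big(\frac{r^2}{J\delta_n^2\log^3n}\Big)^{1/(4p+d+1)}\right\}.$$

Here the propensity score has of order $J\log n$ latent factors with random loadings. One factor also affects the outcome, and the bias it creates cancels the unknown part of the effect. Products such as (4) still carry information about that part. We bound this information through the curvature of the posterior, an argument that remains valid when the responses depend on the sample.

Iterative methods such as backfitting regress the current fit $\hat h(X,T)$ on $X$, so their responses also depend on $x$. Let $\mathcal U_k$ be the space of piecewise polynomials, of degree below $\bar p$ in each coordinate, on the $k^d$ cubes of side $1/k$. Call a finite sum $\sum_\nu u_\nu(x)\phi_\nu(t,y)$ with $u_\nu\in\mathcal U_{\lfloor k_n\rfloor}$ a *sieve response*.

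**Proposition 1.** *Suppose Assumptions 1–3 and (2) hold, and $k_n\log^3n=o(r^2/\delta_n^2)$. Allow sieve responses, count each as one regression, and require (3) for them too. If $J=o(k_n)$, the minimax risk divided by $\delta_n$ tends to infinity.*

Some restriction on the dependence on $x$ is natural. Without one, a single response could encode different regressions on arbitrarily many subsets of the covariate space.

## 3 Implementation with a sketched sieve and theoretical properties

Fix an integer $k\le k_n$. Let $\mathcal V_k$ be the piecewise polynomials of degree below $\bar p$ on the $k$ equal subintervals of $[0,1]$. Take an orthonormal basis $\psi=(\psi_1,\dots,\psi_{\bar pk})^{\rm T}$ in which each function is supported on one interval, with the first $\bar p$ supported on $[0,1/k)$. Put $\mathcal H=\mathcal U_k\otimes\mathcal V_k$.

**Algorithm 1 (R-learner with selected treatment regressions).**

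*Step 1.* Submit the response $y$ and call the answer $\hat m$.

*Step 2.* Submit one of the following sets of responses, and call the answers $\hat\gamma_j$.

- (a) None.
- (b) All of $\psi_1,\dots,\psi_{\bar pk}$.
- (c) The functions $\psi_1,\dots,\psi_{\bar p}$ and the $J'$ coordinates of $\Omega^{\rm T}\psi$. Here $\Omega$ is an independent $\bar pk\times J'$ standard Gaussian matrix and $8\le J'\le\bar pk$.

*Step 3.* Let $\mathcal Z$ be the span of the functions $u$ and $u\hat\gamma_j$ with $u\in\mathcal U_k$. Compute
$$(\hat h,\hat v)\in\operatorname*{arg\,min}_{h\in\mathcal H,\ v\in\mathcal Z}\ \sum_{i=1}^n\{Y_i-\hat m(X_i)-h(X_i,T_i)-v(X_i)\}^2 .$$

*Step 4.* Output $\hat\tau(x,t)=\hat h(x,t)-\hat h(x,0)$, truncated to $[-2,2]$.

Profiling out $v$ gives an R-loss in which $E\{h(X,T)\mid X\}$ is replaced by a least-squares fit on $\mathcal Z$. Step 4 is the zero-constraining step of Zhang et al. (2022). The first $\bar p$ responses in option (c) control the error at the reference dose, which affects the whole surface.

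**Theorem 4.** *Suppose Assumptions 1–3 and (2) hold, $1\le k\le k_n$, and $\mathsf B$ is $r$-accurate. Algorithm 1 has the following risks.*

- *(Outcome regression only). Under (a), $E\|\hat\tau-\tau\|_2\lesssim k^{-p}+r$.*
- *(Full basis). Under (b), $E\|\hat\tau-\tau\|_2\lesssim k^{-p}$.*
- *(Random sketch). Under (c), $E\|\hat\tau-\tau\|_2\lesssim k^{-p}+r/\sqrt{J'}$.*

*Consequently, $\mathcal R(J)\lesssim\delta_n+\min(rJ^{-1/2},J^{-p})$ for every $J\ge1$.*

The sketch needs no low-rank assumption. Bessel's inequality bounds $\|E\{\psi(T)\mid X\}\|$ by a constant, so the $j$th singular value of the collection of treatment regressions is $O(j^{-1/2})$. A random sketch captures its leading directions.

Theorems 1–4 give the following answer to our question.

**Corollary 1.** *Suppose Assumptions 1–3 and (2) hold, and let $J$ and $r$ depend on $n$.*

- *(Few regressions). If $J=n^{o(1)}$, then $\mathcal R(J)=rn^{-o(1)}$.*
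- *(Oracle rate). We have $\mathcal R(J)=O(\delta_n)$ if $\min(k_n,r^2/\delta_n^2)=O(J)$, and only if $\min\{k_n,r^2/(\delta_n^2\log^3n)\}=O(J)$.*
- *(Fixed responses). If $r/\delta_n\to\infty$, then $\mathcal R_{\rm fix}(J)=O(\delta_n)$ if and only if $k_n=O(J)$.*

At $r=n^{-1/4}$ we have $r^2/\delta_n^2=k_n^{\,p-(d+1)/2}$. If $p>(d+3)/2$, the number of regressions needed is therefore exactly of order $k_n$. This covers $p>d+1$, and it persists if $r$ is smaller by a factor $n^{o(1)}$. In that range, one regression per basis function of an optimally sized sieve cannot be improved in order.

If instead $(d+1)/2<p<(d+3)/2$, random responses save a polynomial factor over fixed ones. Adaptivity then saves at most a further factor of order $\log^3n$.

Our loss is integrated, whereas Zhang et al. (2022) state pointwise results for one fitted surface. Since $E\|\hat\tau-\tau\|_2\le\sup_{x,t}[E\{\hat\tau(x,t)-\tau(x,t)\}^2]^{1/2}$, our lower bounds also hold for the worst pointwise root mean squared error of a fitted surface. They do not apply to a method tailored to one prespecified dose. We leave open the factor $\log^3n$ and the order of $\mathcal R(J)$ at intermediate $J$, where our bounds can differ polynomially.

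---

# Supplementary material

## S1 Proofs of propositions and theorems

Section S1.1 lists the standard results we use and sets up the lower-bound constructions. Section S1.2 contains four lemmas. The remaining sections prove the results in the order stated.

### S1.1 Preliminaries

**Conventions.** Black boxes and learners are measurable, and a learner is defined for every sequence of answers. For an orthogonal projection $Q$ we write $Q^\perp=I-Q$. The $j$th singular value of $G$ is $\sigma_j(G)$, and $G^+$ is its pseudoinverse. The constant $c_1>0$ is chosen sufficiently small in each proof. Except in §S1.6, all $o(1)$ terms are uniform in $J$, $r$ and the learner.

**Standard results.**

(F1) Suppose a standard Gaussian vector is observed through linear functionals, each chosen from the earlier observations and independent auxiliary variables. Given the observations and the auxiliary variables, its projection on the orthogonal complement of the functionals is standard Gaussian on that complement. This follows by induction from the independence of orthogonal Gaussian projections.

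(F2) A polynomial $F$ of degree at most three in Gaussian variables satisfies $(EF^4)^{1/2}\le27EF^2$ (Janson, 1997, Ch. 5).

(F3) Let $G$ be a $j\times N$ standard Gaussian matrix. If $j\le N$, then $\operatorname{pr}\{\sigma_j(G)\le\sqrt N-\sqrt j-t\}\le e^{-t^2/2}$ (Davidson and Szarek, 2001). If $j\ge2$, $N-j\ge4$ and $t\ge1$, then
$$\operatorname{pr}\{\|G^+\|\ge te\sqrt N/(N-j+1)\}\le t^{-(N-j)}.$$
For any $j$, $N$ and fixed matrix $H$, we have $E\|HG\|^2\lesssim N\|H\|^2+\|H\|_F^2$ (Halko et al., 2011, Propositions 10.1, 10.3 and 10.4).

(F4) Let $S_i$ be independent centred $d_1\times d_2$ matrices with $\|S_i\|\le R$. If $\sum ES_iS_i^{\rm T}$ and $\sum ES_i^{\rm T}S_i$ have norm at most $v$, then
$$\operatorname{pr}\Big(\Big\|\sum S_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}$$
(Tropp, 2012, Theorem 1.6).

**Bump functions.** Put $g_0(t)=\sqrt3(2t-1)$ and $\lambda=\min(1,L)/16$. Then $\|g_0\|_2=1$, $|\lambda g_0|\le1/8$ and $\lambda g_0\in\Lambda(p,L/2)$.

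Fix nonzero smooth functions $g_*$ and $B_*$, bounded by one in absolute value, with compact supports in $(0,1)$ and $(0,1)^d$. Choose $g_*$ so that $\int g_*=\int tg_*(t)\,dt=0$. For an integer $k$, let
$$g(t)=\{g_*(kt-l+1)\}_{l=1}^k\in\mathbb R^k .$$
At most one coordinate of $g(t)$ is nonzero, and every coordinate is orthogonal to $1$ and $g_0$.

We call the cubes of side $1/k$ *cells*. Let $B_c$ be $B_*$ rescaled to cell $c$, and put $K=k^{d+1}$. The $K$ functions $B_cg_l$ have disjoint supports, vanish at $t=0$, and have a common squared norm of order $1/K$. By scaling,
$$\delta\sum_cB_c(x)g(t)^{\rm T}w_c\in\Lambda(p,L/2)\quad\text{if }0\le\delta\le c_1k^{-p}\text{ and all }w_c\in[-1,1]^k.\tag{S1}$$
The same holds for $\delta g(t)^{\rm T}w$ with $w\in[-1,1]^k$.

**Admissible triples.** Call $\{\xi(x,t),h(x,t),b(x)\}$ *admissible* if $\xi(x,\cdot)$ and $h(x,\cdot)$ are orthogonal to $1$ and $g_0$ for every $x$, and
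$$h\in\Lambda(p,L/2),\qquad|\xi|\le1/8,\qquad|h|\le\lambda r/8,\qquad |b|\le\lambda r/8 .$$
Such a triple defines a law with $X$ uniform, $Y\in\{-1,1\}$, and
$$\varpi=1+\xi-\kappa g_0,\qquad\mu=\lambda g_0+h+b,\qquad\kappa(x)=\lambda^{-1}\int h(x,t)\xi(x,t)\,dt.\tag{S2}$$
The term $\kappa g_0$ keeps the centred effect smooth even when $\xi$ is rough.

Let $U$ be the uniform law on $[0,1]^{d+1}\times\{-1,1\}$. The law (S2) has $U$-density $\ell^*=\varpi(1+y\mu)$. We pair it with the black box that integrates against $\hat\ell=(1+\xi)(1+y\lambda g_0)$:
$$\mathsf B\phi(x)=\int\bar\phi(t)\{1+\xi(x,t)\}\,dt,\qquad\bar\phi(t)=\tfrac12\sum_{y=\pm1}\phi(t,y)\{1+y\lambda g_0(t)\}.\tag{S3}$$
We also use the simpler density
$$\ell=(1+\xi-\kappa g_0)(1+y\lambda g_0)+y(1+\xi)(h+b).\tag{S4}$$

**Latent constructions.** Subdivide the cells into $M$ congruent *small cubes*, with $n^3\le M\le n^{4d}$. A *collision* occurs if two observations fall in the same small cube. It has probability at most $1/n$.

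Attach independent $N(0,I_N)$ vectors to the small cubes, and let $z(x)$ be the vector at $x$. Independently draw a parameter $\vartheta$ from a prior. A *latent construction* consists of a triple $(\xi,h,b)$ and, for each cell, a convex set $\mathcal C\subset\mathbb R^N$ containing zero. Both may depend on $\vartheta$, and they satisfy the following conditions.

(L1) The function $h$ is determined by $\vartheta$, and $|h|\le r/\log n$. The value $\xi(x,t)$ is linear in $z(x)$, and $b(x)$ is a polynomial of degree at most two in $z(x)$.

(L2) The triple is admissible whenever $z(x)\in2\mathcal C$ for all $x$.

(L3) With prior probability $1-o(1)$, $\vartheta$ is *regular*, meaning that every $\mathcal C$ has standard Gaussian measure at least $1-n^{-8d}$.

Let $\ell^{\rm tr}$ be (S4) with $z(x)$ replaced by zero when $z(x)\notin2\mathcal C$. Under the *working law* $\mathbb P$, the sample is drawn from $\ell^{\rm tr}$ given $(\vartheta,z)$. Under the *reference law* $\mathbb P_0$, it is drawn from $U$. In both cases the learner uses (S3) with the untruncated $\xi$.

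A *view* is a function $V$ of $\vartheta$, $z$, the sample and the seed with two properties. First, it determines the sample, the learner's output, an orthogonal projection $Q$ for each cell, and all the vectors $Qz(x)$. Second, under $\mathbb P_0$ and given $(\vartheta,V)$, the vectors $Q^\perp z$ of the small cubes are independent with laws $N(0,Q^\perp)$.

Put $\bar z_i=Qz(X_i)$. Let $\bar\ell_i$ be the mean of (S4) at observation $i$ when $z(X_i)$ has law $N(\bar z_i,Q^\perp)$. Using bars and $\operatorname{cov}$ for means and covariances under this law,
$$\bar\ell=(1+\bar\xi-\bar\kappa g_0)(1+y\lambda g_0)+y\{(1+\bar\xi)(h+\bar b)+\operatorname{cov}(\xi,b)\}.\tag{S5}$$

### S1.2 Technical lemmas

**Lemma 1.** *For an admissible triple, the following hold.*

*(i) The law (S2) is in $\mathcal P$, with $m=b$ and $\tilde\tau=\lambda g_0+h$.*

*(ii) We have $|\hat\ell-\ell^*|\le r\ell^*$ everywhere. In particular, (S3) is $r$-accurate, including for responses that depend on $x$.*

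*(iii) The function $\ell$ is a $U$-density with values in $[1/2,2]$ and uniform $X$-marginal. If $|h|\le r/\log n$, samples of size $n$ from $\ell$ and $\ell^*$ are at total variation distance $O(1/\log n)$.*

*Proof.* We have $|\kappa|\le r/64$, so $3/4\le\varpi\le5/4$. Also $|\mu|\le1/4$, and hence $\ell^*\ge1/2$. Orthogonality gives $\int\varpi\,dt=1$ and
$$\int(\lambda g_0+h)\varpi\,dt=-\lambda\kappa+\int h\xi\,dt=0 .$$
This proves (i).

For (ii), note that $|\ell^*-\hat\ell|\le\frac54|\kappa g_0|+\frac98|h+b|\le r/2$. The error of $\mathsf B\phi$ at $x$ is therefore at most $rE(|\phi|\mid X=x)$, which implies (3).

The first statement of (iii) follows directly from (S4). For the second, $\ell-\ell^*=y\kappa g_0(h+b)=O(r^2/\log n)$. The Kullback–Leibler divergence between the samples is thus $O(nr^4/\log^2n)$. Now use $r\le n^{-1/4}$ and Pinsker's inequality. ∎

**Lemma 2.** *Consider a latent construction and a view. Let $\tau_\vartheta$ be the effect corresponding to $\tilde\tau=\lambda g_0+h$.*

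*(i) For any $\eta>0$, the learner's worst-case risk is at least $\eta\{\mathbb P(\|\hat\tau-\tau_\vartheta\|_2\ge\eta)-o(1)\}$.*

*(ii) Let $\mathcal E$ be the event that $\vartheta$ is regular, there is no collision, and every $\bar z_i$ lies in the set $\mathcal C$ of its cell. Then $\mathbb P(\mathcal E)=1-o(1)$.*

*(iii) On $\mathcal E$, every $\bar\ell_i\ge1/4$, and the density of $(\vartheta,V)$ under $\mathbb P$ relative to $\mathbb P_0$ is $\{1+O(1/n)\}\prod_i\bar\ell_i$, uniformly.*

*Proof.* By (L3) and a union bound over small cubes, all latent vectors lie in their sets $\mathcal C$ with probability $1-o(1)$. The triple is then admissible and $\ell^{\rm tr}=\ell$. Part (i) follows from Lemma 1, applied conditionally on $(\vartheta,z)$.

Suppose there is no collision. The density in (iii) is then exactly $\prod_i\bar\ell_i^{\rm tr}$, where $\bar\ell^{\rm tr}_i\in[1/2,2]$ is the corresponding mean of $\ell^{\rm tr}$. Under $\mathbb P$ and given $(\vartheta,V)$, the vector $z(X_i)$ has density $\ell_i^{\rm tr}/\bar\ell_i^{\rm tr}\ge1/4$ relative to $N(\bar z_i,Q^\perp)$.

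If $\bar z_i\notin\mathcal C$, convexity shows that at least one of any two points symmetric about $\bar z_i$ is outside $\mathcal C$. Then $z(X_i)\notin\mathcal C$ with conditional probability at least $1/8$. On the other hand, $z(X_i)$ is standard Gaussian given $(\vartheta,X_i)$. Hence
$$\mathbb P(\vartheta\text{ regular, no collision, }\bar z_i\notin\mathcal C)\le8n^{-8d}.$$
A union bound over $i$ proves (ii).

For (iii), work on $\mathcal E$ and let $z'$ be standard Gaussian. The vector $Q^\perp z'$ is the midpoint of the two standard Gaussian vectors $Q^\perp z'\pm Qz'$. It is therefore outside $\mathcal C$ with probability at most $2n^{-8d}$. Otherwise $\bar z_i+Q^\perp z'\in2\mathcal C$, and there $\ell=\ell^{\rm tr}\in[1/2,2]$.

Let $F$ be the value of $\ell$ at observation $i$ and latent vector $\bar z_i+Q^\perp z'$. It is a polynomial of degree at most three in $z'$. By Cauchy–Schwarz and (F2),
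$$EF^2\le4+27(2n^{-8d})^{1/2}EF^2,$$
so $EF^2\le5$. Cauchy–Schwarz now gives
$$|\bar\ell_i-\bar\ell_i^{\rm tr}|\le(\sqrt5+2)(2n^{-8d})^{1/2}\le n^{-2}.$$
This proves (iii). ∎

For the next lemma, let $W_c$ be independent $k\times N$ matrices, one for each cell, with independent entries. Entries outside the first column are standard Gaussian. Entries in the first column have density proportional to
$$\chi(w)e^{-w^2/2},\qquad\chi(w)=\{\max(1-w^2,0)\}^2 .\tag{S6}$$
Let $e_1$ be the first coordinate vector of $\mathbb R^N$.

**Lemma 3.** *Let $J\le k\le k_n$ and $N=\lceil A_1J\log n\rceil$, where $A_1$ is a sufficiently large absolute constant. With probability $1-o(1)$, both of the following hold.*

*(i) Every row of every $W_c$ has norm at most $2\sqrt N$.*

*(ii) For every $J\times k$ matrix $O$ with orthonormal rows, the projection of $e_1$ on the row space of $OW_c$ has norm at most $1/2$ for at least half of the cells.*

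*Proof.* Part (i) follows from the chi-squared tail bound and a union bound over $K\le n$ rows.

Fix $O$. The last $N-1$ columns of $OW_c$ form a standard Gaussian matrix. By (F3), $\sigma_J(OW_c)\ge\sqrt N/2$ except with probability $e^{-N/32}$. Hoeffding's inequality on a $1/2$-net of the unit sphere in $\mathbb R^J$ gives
$$\operatorname{pr}(\|OW_ce_1\|>\sqrt N/8)\le5^Je^{-N/512}.$$
Thus a cell fails one of these two inequalities with probability at most $e^{-c_0N}$, for an absolute $c_0>0$. By independence, half or more of the cells fail with probability at most $2^{k^d}\exp(-c_0Nk^d/2)$.

The matrices $O$ have a $1/n$-net in spectral norm with at most $(3n)^{Jk}$ elements. Since $k^d\ge k$, the union bound over this net is $o(1)$ when $A_1$ is large. On the event in (i), moving to the nearest net point changes each $OW_c$ by at most $2\sqrt{kN}/n=o(\sqrt N)$ in spectral norm. Finally, the projection in (ii) has norm at most $\|OW_ce_1\|/\sigma_J(OW_c)$. ∎

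The last lemma is the range-finder argument of Halko et al. (2011). We record the size of the reconstruction matrix because our sketch is observed with error.

**Lemma 4.** *Let $H$ be a fixed matrix with $m'$ columns, and let $\Omega$ be an $m'\times J'$ standard Gaussian matrix with $8\le J'\le m'$. There is a random matrix $F$ such that*
$$E\|F\|^2\lesssim1/J',\qquad E\|H-H\Omega F\|^2\lesssim\|H\|_F^2/J' .$$

*Proof.* Let the columns of $R$ be the first $\lfloor J'/2\rfloor$ right singular vectors of $H$. Put $H_2=H(I-RR^{\rm T})$ and $F=(R^{\rm T}\Omega)^+R^{\rm T}$. Then $\|H_2\|^2\le2\|H\|_F^2/J'$, and almost surely
$$H-H\Omega F=H_2-H_2\Omega F .$$
The matrices $H_2\Omega$ and $R^{\rm T}\Omega$ are independent. By (F3), $E\|F\|^2\lesssim1/J'$ and $E\|H_2\Omega\|^2\lesssim\|H\|_F^2$. The result follows. ∎

### S1.3 Proof of Theorem 1

The upper bound is proved in §S1.7. We prove the two parts of the lower bound here.

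**The oracle term.** Take $k=\lceil k_n\rceil$, $\delta=c_1k^{-p}$ and $\xi=b=0$. Let $h$ be the function in (S1) with $w\in\{-1,1\}^K$. These triples are admissible because $\delta_n\le r$, and they all have the same black box.

Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(n\delta^2/K)=O(c_1^2)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $w$ misses on average a fixed positive fraction of the signs. If the sign vector nearest to $\hat\tau$ misses a fraction $s$, then $\|\hat\tau-\tau\|_2\gtrsim\delta\sqrt s\ge\delta s$. Hence
$$\mathcal R_{\rm fix}(J)\ge\mathcal R(J)\gtrsim\delta_n\quad\text{for every }J.\tag{S7}$$

**The confounding term.** Fix responses $\phi_1,\dots,\phi_J$. Take $k=2J$ and $\varphi_j=\int\bar\phi_jg\,dt\in\mathbb R^k$. An extreme point $w$ of
$$\{w\in[-1,1]^k:\varphi_j^{\rm T}w=0\text{ for all }j\}$$
has at least $J$ coordinates equal to $\pm1$. Thus $G=g^{\rm T}w$ satisfies $\|G\|_2\gtrsim1$.

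Attach independent uniform signs $\zeta(x)$ to $n^{3d}$ small cubes. With $\delta=c_1\min(r,k^{-p})$, consider the admissible triples
$$\xi=\zeta G/8,\qquad h=\mp\delta G,\qquad b=\pm8\delta\zeta .$$
The answer to $\phi_j$ is always the constant $\int\bar\phi_j$.

We have $h+\xi b=0$ and $\kappa b=-\lambda^{-1}\delta^2\|G\|_2^2$. The average of $\ell^*$ over $\zeta(x)$ is therefore
$$1+y\big(\lambda+\lambda^{-1}\delta^2\|G\|_2^2\big)g_0(t)$$
for both choices of sign. The two mixture laws of the sample agree when there is no collision, so their total variation distance is at most $1/n$. The two effects are $2\delta\|G\|_2$ apart. Thus the risk is at least a constant multiple of $\delta\asymp\min(r,J^{-p})$. ∎

### S1.4 Proof of Theorem 2

**The construction.** Use a single cell and $n^{3d}$ small cubes. Put $k'=(J+1)^2$ and $N=k'(1+\lceil3\log n\rceil)$. Define $\omega(t)\in\mathbb R^N$ by
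$$\omega_l(t)=N^{-2}e^{-l/k'}\cos(2\pi lt).$$
The parameter is $\vartheta=(\theta,\beta,G)\in\mathbb R^{k'}\times\mathbb R^N\times\mathbb R^{N\times N}$. It has at most $2N^2$ coordinates. Under the prior they are independent and uniform on $[-\sigma,\sigma]$, where $\sigma=c_1N^{-2}\min\{r,(k')^{-p}\}$. Set
$$\xi=\omega(t)^{\rm T}z(x),\qquad h=\sum_{j\le k'}\theta_j\cos(2\pi jt),\qquad b=\beta^{\rm T}z(x)+z(x)^{\rm T}Gz(x).$$

Let $\mathcal C$ be the ball of radius $A\sqrt N$. Since $N\ge\log n$, a constant $A=A(d)$ makes every $\vartheta$ regular. On $2\mathcal C$ we have $|\xi|\le2A/N$ and $|b|\lesssim N^2\sigma$. Also $|h|\le k'\sigma\le c_1r/N$, and the Hölder norm of $h$ is $O\{(k')^{p+1}\sigma\}$. The cosines are orthogonal to $1$ and $g_0$. Thus (L1)–(L3) hold.

By (S3), the answer to $\phi_j$ is a known constant plus $\varphi_j^{\rm T}z(x)$, where $\varphi_j=\int\bar\phi_j\omega\,dt$. Let $Q$ project on the span of $\varphi_1,\dots,\varphi_J$. Let $V$ consist of the sample, the seed and all answers. It is a view by (F1). Under $\mathbb P_0$ it is independent of $\vartheta$, because the black box does not involve $\vartheta$.

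**An almost invisible direction.** For $\theta'\in\mathbb R^{k'}$ with $\|\theta'\|\le1$, put $h'=\sum_j\theta_j'\cos(2\pi jt)$. Then $h'=\omega^{\rm T}\gamma$, where $\gamma_j=N^2e^{j/k'}\theta'_j$ for $j\le k'$ and $\gamma_j=0$ otherwise. The product formula for cosines gives
$$h'\omega_l=\tfrac12N^{-2}e^{-l/k'}\sum_{j\le k'}\theta'_j\big[\cos\{2\pi(l+j)t\}+\cos\{2\pi(l-j)t\}\big].$$
Separate the frequency zero, the frequencies $1,\dots,N$, and the frequencies above $N$. For every $u\in\mathbb R^N$, this yields
$$h'(t)\,\omega(t)^{\rm T}u=\zeta^{\rm T}u+\omega(t)^{\rm T}Du+\rho(t)^{\rm T}u.\tag{S8}$$
The vector $\zeta$, the matrix $D$ and the function $\rho$ are linear in $\theta'$, and $\int\rho\,dt=0$.

Multiplication raises a frequency by at most $k'$, and at most two values of $j$ contribute to an entry of $D$. Hence the entries of $D$ are at most $e$ in absolute value. The coordinate $\rho_l$ vanishes unless $l>N-k'\ge3k'\log n$. It follows that $|\rho(t)^{\rm T}u|\le An^{-3}$ for $u\in\mathcal C$.

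The conditions
$$Q\gamma=0,\qquad Q\zeta=0,\qquad QDQ=0\tag{S9}$$
are at most $2J+J^2<k'$ homogeneous linear equations in $\theta'$. Choose a solution of unit norm, measurably in $Q$. Put $\vartheta'=(\theta',-\gamma,-DQ)$, so that $\|\vartheta'\|_\infty\le eN^2$.

We now move $\vartheta$ in the direction $\vartheta'$. Expression (S5) is affine in $\vartheta$. When $Qz=\bar z$, the rate of change of $b$ is
$$b'=-(\gamma+D\bar z)^{\rm T}z .$$
By (S9), $\gamma+D\bar z$ lies in the kernel of $Q$. So $b'$ has mean zero under $N(\bar z,Q^\perp)$. By (S8) and $\zeta^{\rm T}\bar z=0$,
$$\operatorname{cov}(\xi,b')=-\omega^{\rm T}(\gamma+D\bar z)=-h'(1+\bar\xi)+\rho^{\rm T}\bar z .$$
The rate of change of $\bar\kappa$ is $\lambda^{-1}\zeta^{\rm T}\bar z=0$. Substituting in (S5), on $\mathcal E$ we obtain
$$\bar\ell_i(\vartheta+\eta\vartheta')-\bar\ell_i(\vartheta)=\eta Y_i\rho(T_i)^{\rm T}\bar z_i=O(n^{-3})\qquad(0\le\eta\le1).\tag{S10}$$

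**The risk bound.** Take $\eta=\sigma/(100N^4)$. Call $\vartheta$ *interior* if all its coordinates are at distance at least $eN^2\eta$ from $\pm\sigma$. This event has prior probability at least $0.94$. Let $\mathcal S$ be the event that $\mathcal E$ holds, $\vartheta$ is interior, and $\|\hat\tau-\tau_\vartheta\|_2<\eta/4$.

The bijection $(\vartheta,V)\mapsto(\vartheta+\eta\vartheta',V)$ preserves the product of Lebesgue measure and the $\mathbb P_0$-law of $V$. It maps $\mathcal S$ into the support of the prior. It also maps $\mathcal S$ into $\mathcal E$, which here depends only on $V$. By Lemma 2(iii) and (S10), the image has $\mathbb P$-probability $\{1+o(1)\}\mathbb P(\mathcal S)$.

The map leaves $\hat\tau$ unchanged and moves the effect by $\eta\|h'-h'(0)\|_2\ge\eta/\sqrt2$. The error on the image is therefore at least $\eta/4$. Writing $s=\mathbb P(\|\hat\tau-\tau_\vartheta\|_2\ge\eta/4)$, we get
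$$s\ge\{1+o(1)\}\{0.94-s-o(1)\}.$$
Hence $s\ge0.4$ for large $n$. Lemma 2(i) gives
$$\mathcal R(J)\gtrsim\eta\asymp(J^2\log n)^{-6}\min(r,J^{-2p}).\qquad∎$$

### S1.5 Proof of Theorem 3

By (S7), we may assume $\Theta\ge4$.

**The construction.** Take $k=\lceil2k_n/\Theta\rceil$. Since $k_n/\Theta\ge J\ge1$, we have $2J\le k\le3k_n/\Theta\le k_n$. Use $k^d$ cells and $(kn^3)^d$ small cubes. Let $N$ and $\vartheta=(W_c)_c$ be as in Lemma 3, and write $w_c=W_ce_1$.

In cell $c$, take
$$\mathcal C=\{z:\ |z_1|\le A\sqrt{\log n},\ \ \|W_cz\|_\infty\le A\sqrt{N\log n}\}.$$
By Gaussian tail bounds, we can fix $A=A(d)\ge1$ so that $\vartheta$ is regular whenever all rows of all $W_c$ have norm at most $8\sqrt N$. Lemma 3(i) then gives (L3). Put
$$\delta=c_1k^{-p},\qquad\varrho=\frac{\lambda r}{16A\sqrt{\log n}},\qquad a=\frac{\delta}{\varrho}A\sqrt{N\log n}.$$
For $x$ in cell $c$, define
$$\xi=\frac\delta\varrho\,g(t)^{\rm T}W_cz(x),\qquad b=\varrho B_c(x)z_1(x),\qquad h=-\delta B_c(x)g(t)^{\rm T}w_c .\tag{S11}$$

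We have $\delta\le c_1\delta_n\Theta^p$ and $n\delta_n^2=k_n^{d+1}$. The definition of $\Theta$ gives
$$a^2\lesssim\frac{\delta^2J\log^3n}{r^2}\le c_1^2\Theta^{-(2p+d+1)},\qquad n\delta^2a^2\lesssim(k_n/\Theta)^{d+1}\le K.\tag{S12}$$
Choose $c_1$ so that (S1) holds and $a\le1/16$. On $2\mathcal C$ we then have $|\xi|\le2a\le1/8$ and $|b|\le\lambda r/8$. Also $|h|\le\delta\le\varrho/\log n$. Thus (L1) and (L2) hold.

**The view.** In cell $c$, the answer to $\phi_j$ is a known constant plus $(\delta/\varrho)\varphi_j^{\rm T}W_cz(x)$, where $\varphi_j=\int\bar\phi_jg\,dt$. Build a $J\times k$ matrix $O$ with orthonormal rows, one row at a time, so that $\varphi_j$ lies in the span of the first $j$ rows. After choosing row $j$, reveal that row of every $OW_c$, and then that coordinate of every $OW_cz(x)$. These quantities determine the answers.

Let $Q_c$ project on the row space of $OW_c$. Call cell $c$ *open* if $\|Q_ce_1\|\le1/2$. For an open cell, put
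$$\alpha_c=\|Q_c^\perp e_1\|\ge\sqrt3/2,\qquad q_c=Q_c^\perp e_1/\alpha_c,\qquad v_c=W_cq_c,\qquad W_c^\circ=W_c(I-q_cq_c^{\rm T}).$$
Then
$$Ov_c=0,\qquad W_c=W_c^\circ+v_cq_c^{\rm T},\qquad w_c=W_c^\circ e_1+\alpha_cv_c,\qquad W_cQ_c=W_c^\circ Q_c.\tag{S13}$$
For the other cells put $W_c^\circ=W_c$. Let $V$ consist of the sample, the seed, all the revealed quantities and all the $W_c^\circ$.

Suppose first that every entry of every $W_c$ were standard Gaussian. Under the reference law, (F1) would then apply to the joint vector $(W,z)$. Given $V$, the $v_c$ would be independent standard Gaussian vectors in $\ker O$. The vectors $Q_c^\perp z$ would be $N(0,Q_c^\perp)$, independent of these and of each other.

The actual prior multiplies the Gaussian density by a constant times $\prod_{c,l}\chi(w_{cl})$, which does not involve $z$. Hence $V$ is a view. Under $\mathbb P_0$, the conditional law of $w=(w_c)_c$ given $V$ lives on the affine space
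$$\mathcal M_V=\{w:\ w_c\in W_c^\circ e_1+\ker O\text{ for open }c,\quad w_c=W_c^\circ e_1\text{ otherwise}\}.$$
Its density there is proportional to
$$\pi_0(w)=\prod_{c,l}\chi(w_{cl})\prod_{c\text{ open}}\exp\Big(-\frac{\|w_c-W_c^\circ e_1\|^2}{2\alpha_c^2}\Big).$$

**The posterior.** Let $\mathcal G$ be the event that:

- there is no collision, and every $\bar z_i\in\mathcal C$;
- every row of every $W_c^\circ$ has norm at most $2\sqrt N$;
- at least half of the cells are open.

This event is determined by $V$, because $W_c\bar z_i=W_c^\circ\bar z_i$. The rows of $W_c^\circ$ are projections of the rows of $W_c$, and Lemma 3(ii) holds for all $O$ at once. Lemmas 2(ii) and 3 therefore give $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$,
$$\dim\mathcal M_V\ge k^d(k-J)/2\ge K/4 .$$

Fix $V\in\mathcal G$. At every $w$ in the support of $\pi_0$, (S13) gives $|v_{cl}|\le2(1+2\sqrt N)$. All rows of $W_c$ then have norm at most $8\sqrt N$, so $\mathcal E$ holds throughout that support. By Lemma 2(iii), the posterior density of $w$ under $\mathbb P$ is within a factor two of the probability density
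$$\pi_V(w)\propto\pi_0(w)\prod_i\bar\ell_i(w).$$

The choice (S11) makes the main dependence on $w$ cancel. In (S5),
$$h+\operatorname{cov}(\xi,b)=-\delta B_cg^{\rm T}W_ce_1+\delta B_cg^{\rm T}W_cQ_c^\perp e_1=-\delta B_cg^{\rm T}W_cQ_ce_1 .$$
This is determined by $V$, as are $\bar\xi$ and $\bar b$. Therefore, on $\mathcal M_V$,
$$\bar\ell=\text{constant}+yh\bar\xi-\lambda^{-1}g_0(1+y\lambda g_0)\int h\bar\xi\,dt .$$
The right side is affine in $w$. At the observed covariates, $|\bar\xi|\le a$ for all $t$, and $\|\nabla h\|\le\delta$. Consequently
$$\|\nabla\bar\ell_i\|\lesssim\delta a .\tag{S14}$$
Here and below, the gradient $\nabla$ and the Laplacian $\nabla^2$ are taken within $\mathcal M_V$.

**The information bound.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The density $\pi_V$ has compact support and a Lipschitz gradient. For any $\hat w$ determined by $V$,
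$$\int\langle w-\hat w,\nabla\pi_V\rangle=-\dim\mathcal M_V,\qquad\int\nabla^2\pi_V=0 .$$
Cauchy–Schwarz in the first identity gives
$$\frac K4\le\Big(\int\|w-\hat w\|^2\pi_V\Big)^{1/2}\mathcal I_V^{1/2},\qquad \mathcal I_V=\int\frac{\|\nabla\pi_V\|^2}{\pi_V}.\tag{S15}$$
The second identity gives $\mathcal I_V=-\int\pi_V\nabla^2\log\pi_V$.

On $(-1,1)$ we have $0\le-(\log\chi)''\le8/\chi$. Since $\bar\ell_i$ is affine and at least $1/4$, (S14) yields
$$-\nabla^2\log\pi_V\le\sum_{c,l}\frac8{\chi(w_{cl})}+2K+16\sum_i\|\nabla\bar\ell_i\|^2\lesssim\sum_{c,l}\frac1{\chi(w_{cl})}+K+n\delta^2a^2 .$$
Under $\mathbb P$, each $w_{cl}$ has the marginal law (S6), so $E\{1/\chi(w_{cl})\}\lesssim1$. Comparing $\pi_V$ with the true posterior and using (S12), we obtain $E(1_{\mathcal G}\mathcal I_V)\lesssim K$.

Now average (S15) over $\mathcal G$. Cauchy–Schwarz and the same comparison give
$$E\|w-\hat w\|^2\gtrsim K.\tag{S16}$$

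**The risk bound.** We have $\tau_\vartheta=\lambda\{g_0(t)-g_0(0)\}+h$. Define $\hat w$ by projecting $\hat\tau-\lambda\{g_0-g_0(0)\}$ on the orthogonal functions $-\delta B_cg_l$ and truncating the coefficients to $[-1,1]$. Then
$$\|\hat\tau-\tau_\vartheta\|_2^2\gtrsim\delta^2\|\hat w-w\|^2/K,\qquad\|\hat w-w\|^2\le4K .$$
By (S16), the error is at least a constant multiple of $\delta$ with $\mathbb P$-probability bounded away from zero. Lemma 2(i) gives $\mathcal R(J)\gtrsim\delta\asymp\delta_n\Theta^p$. ∎

### S1.6 Proof of Proposition 1

Fix $\Theta_0\ge4$ and put $J^\sharp=\lfloor k_n/\Theta_0\rfloor$. Use the construction of §S1.5 with $J^\sharp$ in place of $J$. By the assumption on $r$, for large $n$ it has $\Theta=k_n/J^\sharp\in[\Theta_0,2\Theta_0]$ and $k=2J^\sharp$. By Lemma 1(ii), its black box is accurate for sieve responses.

Each cell of the construction meets at most $(\Theta_0+2)^d$ of the cubes defining $\mathcal U_{\lfloor k_n\rfloor}$. Within that cell, the answer to a sieve response is therefore determined by the answers to at most $\bar p^{\,d}(\Theta_0+2)^d$ ordinary responses. Since $J=o(k_n)$, each cell receives at most $J^\sharp$ ordinary responses for large $n$.

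The proof in §S1.5 now applies with a separate matrix $O_c$ in each cell. Only Lemma 3(ii) required a common matrix, and we replace it as follows. Here $N\ge A_1k(\log n)/2$, so the two fixed-matrix estimates in the proof of Lemma 3 apply with $O=I_k$. A union bound over cells shows that, with probability $1-o(1)$, the projection of $e_1$ on the entire row space of each $W_c$ has norm at most $1/2$. Every cell is then open, whatever the $O_c$.

The minimax risk is thus at least a constant multiple of $\delta_n\Theta_0^p$ for large $n$, with a constant that does not depend on $\Theta_0$. Since $\Theta_0$ is arbitrary, the result follows. ∎

### S1.7 Proof of Theorem 4

**Notation.** Put $K=k^{d+1}$. Since $k\le k_n$, $p\ge(d+1)/2\ge1$ and $r\le n^{-1/4}$,
$$K^{1/2}r^2\le(K/n)^{1/2}\le\delta_n\le k^{-p},\qquad(K/n)^{1/2}\log n\le k_n^{-1/2}\le k^{-1/2}.\tag{S17}$$

Let $(u_\nu)$ be an orthonormal basis of $\mathcal U_k$, with each function supported on one cell. Let $\Psi$ be the vector of all products $u_\nu\psi_j$. Then $\sum_\nu u_\nu^2\lesssim k^d$ and $\|\Psi\|^2\lesssim K$ pointwise. Define
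$$\mathcal H_0=\Big\{h\in\mathcal H:\int h(x,t)\,dt=0\text{ for all }x\Big\},\qquad\mathcal H_1=\{h\in\mathcal H:h=0\text{ for }t\ge1/k\}.$$
In this proof, $\bar h(x)=E\{h(X,T)\mid X=x\}$.

Identify each function with its vector of sample values divided by $\sqrt n$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the Euclidean inner product and norm of these vectors. Let $\mathcal F$ be generated by the covariates and $\Omega$. Let $\boldsymbol\Psi$ be the matrix whose columns are the vectors $u_\nu\psi_j$, and put $\boldsymbol\Gamma=E(\boldsymbol\Psi\mid\mathcal F)$.

Let $\Pi$ project on $\mathcal Z$, and let $\Pi_1$ project on the sum of $\mathcal Z$ and the column space of $\boldsymbol\Gamma$. Both are $\mathcal F$-measurable and block diagonal over cells, with blocks of rank $O(k)$.

**The design matrices.** On an event $\mathcal A$ of probability $1-O(1/n)$,
$$\|h\|_n\asymp\|h\|_2\quad(h\in\mathcal H),\qquad\|h-\bar h\|_n\gtrsim\|h\|_2\quad(h\in\mathcal H_0),\tag{S18}$$
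$$\|\Pi_1(h-\bar h)\|_n\lesssim(K/n)^{1/2}(\log n)\|h\|_2\quad(h\in\mathcal H).\tag{S19}$$

The population versions of (S18) follow from Assumption 2. In particular, $E(h-\bar h)^2\ge\epsilon^2\|h-\bar h\|_2^2\ge\epsilon^2\|h\|_2^2$ for $h\in\mathcal H_0$. By (F4) with $R,v\lesssim K/n$, the two empirical Gram matrices are within $o(1)$ of their means with probability $1-O(1/n)$.

For (S19), condition on $\mathcal F$. The matrix $\Pi_1(\boldsymbol\Psi-\boldsymbol\Gamma)$ is a sum over observations of independent centred rank-one matrices, each of norm $O\{(K/n)^{1/2}\}$. One variance matrix is bounded by a constant times $(K/n)\Pi_1$. The other is
$$n^{-1}\sum_i(\Pi_1)_{ii}\operatorname{var}\{\Psi(X_i,T_i)\mid\mathcal F\}.$$
This is block diagonal over cells. Each conditional variance has norm $O(k^d)$, and the weights in each block sum to $O(k)$. Its norm is thus also $O(K/n)$, and (F4) gives (S19).

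We draw two consequences on $\mathcal A$. First, (S17)–(S19) give
$$\|\Pi^\perp h\|_n\ge\|\Pi_1^\perp(h-\bar h)\|_n\gtrsim\|h\|_2\qquad(h\in\mathcal H_0).\tag{S20}$$
Second, for $h\in\mathcal H_1$ we have $\bar h(x)^2\lesssim k^{-1}\int h(x,t)^2dt$. Applying (S18) to the coefficient functions of $h$ in $\mathcal U_k$ gives $\|\bar h\|_n\lesssim k^{-1/2}\|h\|_2$. With (S17) and (S19),
$$\|\Pi h\|_n\le\|\bar h\|_n+\|\Pi_1(h-\bar h)\|_n\lesssim k^{-1/2}\|h\|_2\qquad(h\in\mathcal H_1).\tag{S21}$$

**The error decomposition.** Taylor approximation gives $\tilde\tau=h^*+u^*+\rho$ with $h^*\in\mathcal H_0$, $u^*\in\mathcal U_k$ and $\sup|\rho|\lesssim k^{-p}$. Adding an element of $\mathcal U_k$ to $\hat h$ changes neither the profiled loss nor $\hat\tau$. We may therefore take $\hat h\in\mathcal H_0$.

Put $\Delta=\hat h-h^*$, $b=m-\hat m$ and $\varepsilon=Y-\mu(X,T)$. Then $E\|b\|_n^2\le r^2$. The normal equations are
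$$\langle h,\Pi^\perp(\Delta-\rho-b-\varepsilon)\rangle_n=0\qquad(h\in\mathcal H).\tag{S22}$$
Let $S=\|\boldsymbol\Psi^{\rm T}\Pi^\perp(b+\varepsilon)\|$, and define $S_1$ in the same way using only the columns in $\mathcal H_1$. Taking $h=\Delta$ in (S22) and using (S18) and (S20) gives
$$\|\Delta\|_2\lesssim k^{-p}+S .$$

To handle the reference dose, take $h=\Delta_1=\Delta\,1(t<1/k)$. Then (S22) reads
$$\|\Delta_1\|_n^2=\langle\Delta_1,\rho\rangle_n+\langle\Pi\Delta_1,\Delta-\rho\rangle_n+\langle\Delta_1,\Pi^\perp(b+\varepsilon)\rangle_n .$$
By (S18), $\|1(t<1/k)\|_n\lesssim k^{-1/2}$. Together with (S21), this gives
$$\|\Delta_1\|_2\lesssim k^{-1/2}(k^{-p}+\|\Delta\|_2)+S_1 .$$
For each $x$, the function $\Delta_1(x,\cdot)$ is a polynomial of bounded degree on $[0,1/k)$. Hence $\|\Delta(\cdot,0)\|_2\lesssim k^{1/2}\|\Delta_1\|_2$. Truncation cannot increase the error, because $|\tau|\le2$. Thus, on $\mathcal A$,
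$$\|\hat\tau-\tau\|_2\lesssim k^{-p}+S+k^{1/2}S_1.\tag{S23}$$
The complement of $\mathcal A$ contributes $O(1/n)$ to the risk.

**The stochastic terms.** We have
$$S\le\|\boldsymbol\Psi^{\rm T}\Pi^\perp\varepsilon\|+\|(\boldsymbol\Psi-\boldsymbol\Gamma)^{\rm T}\Pi^\perp b\|+\mathcal B,\qquad\mathcal B=\|\boldsymbol\Gamma^{\rm T}\Pi^\perp b\| .$$
Given $\mathcal F$ and the treatments, the errors $\varepsilon_i$ are independent and centred, with variance at most one. The first term therefore has second moment at most $n^{-1}E\|\boldsymbol\Psi\|_F^2\lesssim K/n$.

Given $\mathcal F$, the vector $\Pi^\perp b$ is fixed, and the rows of $\boldsymbol\Psi-\boldsymbol\Gamma$ are independent and centred. The second term thus has second moment $O(Kr^2/n)$.

The same bounds hold for $S_1$ with $k^d$ in place of $K$, because $E\{\psi_j(T)^2\mid X\}\le1/\epsilon$. Let $\mathcal B_1$ be the analogue of $\mathcal B$ for the columns in $\mathcal H_1$. By (S17) and (S23),
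$$E\|\hat\tau-\tau\|_2\lesssim k^{-p}+E\{1_{\mathcal A}(\mathcal B+k^{1/2}\mathcal B_1)\}.\tag{S24}$$

**The confounding terms.** Put $\gamma(x)=E\{\psi(T)\mid X=x\}$. Bessel's inequality gives $\|\gamma(x)\|^2\le\int\varpi^2dt\le1/\epsilon$. Also $|\gamma_j(x)|\lesssim k^{-1/2}$.

Let $\Gamma_\nu$ be the matrix with columns $u_\nu\gamma_j$ for $j\le\bar pk$. Let $b_\nu$ be the restriction of $b$ to the cell of $u_\nu$. Since $\Pi$ is block diagonal,
$$\mathcal B^2=\sum_\nu\|\Gamma_\nu^{\rm T}\Pi^\perp b_\nu\|^2,\qquad\sum_\nu\|b_\nu\|_n^2\lesssim\|b\|_n^2 .$$
By (S18), $\mathcal A$ is contained in an event $\mathcal A_X$, determined by the covariates, on which $\max_\nu\|u_\nu\|_n\lesssim1$. On $\mathcal A_X$, every $\Gamma_\nu$ has Frobenius norm $O(1)$ and columns of norm $O(k^{-1/2})$.

*Option (a).* These bounds give $\mathcal B+k^{1/2}\mathcal B_1\lesssim\|b\|_n$ on $\mathcal A$. The claim follows from (S24).

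*Option (b).* If $\psi_j$ was submitted, then $\Pi^\perp$ annihilates $u_\nu\mathsf B\psi_j$. The column $u_\nu\gamma_j$ can thus be replaced by $u_\nu(\gamma_j-\mathsf B\psi_j)$. By (3),
$$E\sum_\nu\|u_\nu(\gamma_j-\mathsf B\psi_j)\|_n^2\lesssim k^dr^2 .$$
Summing over $j$ and using Cauchy–Schwarz gives
$$E\mathcal B\lesssim K^{1/2}r^2,\qquad k^{1/2}E\mathcal B_1\lesssim K^{1/2}r^2 .$$
Both are $O(k^{-p})$ by (S17).

*Option (c).* The bound on $\mathcal B_1$ from option (b) still holds. Conditionally on the covariates, apply Lemma 4 to each $\Gamma_\nu$ to obtain a matrix $F_\nu$. Multiplying the sketch answers by $u_\nu$ gives the columns of a matrix $\Gamma_\nu\Omega+D_\nu$, where $D_\nu$ contains the regression errors. The projection $\Pi^\perp$ annihilates this matrix, so
$$\|\Gamma_\nu^{\rm T}\Pi^\perp b_\nu\|\le\big(\|\Gamma_\nu-\Gamma_\nu\Omega F_\nu\|+\|D_\nu\|_F\|F_\nu\|\big)\|b_\nu\|_n .$$
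Therefore
$$\mathcal B\le\Big(\sum_\nu\|\Gamma_\nu-\Gamma_\nu\Omega F_\nu\|^2\|b_\nu\|_n^2\Big)^{1/2}+\Big(\sum_\nu\|D_\nu\|_F^2\Big)^{1/2}\Big(\sum_\nu\|F_\nu\|^2\|b_\nu\|_n^2\Big)^{1/2}.$$

The function $b$ does not depend on $\Omega$. By Lemma 4, the first sum has expectation $O(r^2/J')$ on $\mathcal A_X$. The third sum also has expectation $O(r^2/J')$.

Since $\Omega$ is independent of the sample, (3) shows that the second sum has expectation at most a constant times $k^dr^2E\|\Omega\|_F^2\lesssim KJ'r^2$. By Cauchy–Schwarz,
$$E(1_{\mathcal A}\mathcal B)\lesssim r/\sqrt{J'}+K^{1/2}r^2 .$$
With (S17) and (S24), this proves the claim for option (c).

**Choice of tuning parameters.** Option (a) with $k=\lfloor k_n\rfloor$ uses one regression and has risk $O(r)$. For $J>\bar p$, option (b) with
$$k=\min\{\lfloor k_n\rfloor,\lfloor(J-1)/\bar p\rfloor\}$$
uses at most $J$ regressions and has risk $O(\delta_n+J^{-p})$. Both options use fixed responses, so they give the upper bound in Theorem 1.

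For $\bar p+9\le J\le\bar p\lfloor k_n\rfloor$, option (c) with $k=\lfloor k_n\rfloor$ and $J'=J-\bar p-1$ has risk $O(\delta_n+rJ^{-1/2})$. Option (a) gives the same order for smaller $J$, and option (b) gives it for larger $J$. Hence
$$\mathcal R(J)\lesssim\delta_n+\min(rJ^{-1/2},J^{-p})\quad\text{for every }J\ge1.\qquad∎$$
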